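# Compact Q-value Functions for Zero-Sum Games with Delayed Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

When a team shares all its information, including the state, after a delay of $k$ stages, planning reduces to a finite MDP. Against an adversary the same construction produces a continuum of states, because the agents randomize and the value depends on the probabilities they used in the last $k$ stages. We show that very little about these probabilities has to be retained. For a fixed delay and fixed action and observation sets, every two-agent zero-sum game of this kind has $\epsilon$-optimal controllers with $(|\mathcal S|\log h/\epsilon)^{O(1)}$ states, where $h$ is the horizon or the inverse discount rate. The controllers are extracted from the Q-value function of a finite stochastic game without delay. A nine-state example requires $\Omega(\log h)$ controller states, so $\Theta(\log\log h)$ bits of memory are sufficient and in general necessary. It follows that approximating the value is in NP $\cap$ coNP even when the horizon is written in binary. The main tool is a robustness theorem showing that small relative errors in probabilities accumulate only polylogarithmically with the horizon.

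## 1. Introduction

An agent that plans by dynamic programming needs a summary of the past on which to base its values. In a Markov decision process (MDP) the state serves this purpose. When several agents hold different information, the summary must in general also describe how they have been behaving. This article determines how large that description has to be when the agents are adversaries and information arrives late.

### 1.1 Planning with Delayed Information

Oliehoek, Spaan and Vlassis (2008) developed Q-value functions for decentralized POMDPs by representing them as series of Bayesian games. They found that optimal Q-values depend on the past joint policy, and conjectured that such dependence is inherent in decentralized decision making. They also studied systems in which histories are shared after $k$ stages. There only the last $k$ stages of the policy matter. If the shared information identifies the state, the problem becomes an augmented MDP whose size is independent of the horizon.

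Their first question for future research was whether this theory extends to partially observable stochastic games, in which the agents have different rewards. The obstacle is randomization. A team can use pure policies, and there are finitely many of depth $k$. Adversaries must randomize, so the augmented state contains real numbers. Rounding them causes an error at every stage. Adding these errors over $h$ stages calls for a grid whose size is polynomial in $h$.

### 1.2 Contributions

We consider two-agent zero-sum games in which states, actions and observations are all released after $k$ stages. We assume nothing about mixing or about the informativeness of the private observations. For a fixed delay and fixed action and observation sets, we prove the following.

1. The game can be replaced, up to an error $\epsilon$, by a stochastic game without delay that has $(|\mathcal S|\log h/\epsilon)^{O(1)}$ states. Its Q-value function yields $\epsilon$-optimal controllers whose size obeys a bound of the same form (Theorem 6.1). The dependence on the horizon is exponentially smaller than that of direct discretization.

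2. Some games with $k=1$ require $\Omega(\log h)$ controller states (Theorem 7.1). The number of bits in our upper bound, $O(\log\log h)$ for a fixed game, is therefore optimal up to a constant factor.

3. Approximating the value is in NP $\cap$ coNP when the horizon or discount rate is given in binary. If transitions have boundedly many successors, the problem reduces in polynomial time to the same problem without delay (Corollary 6.1).

4. Relative errors of order $\epsilon/(|\mathcal S|\operatorname{polylog}(h/\epsilon))$ in the transition model change the value by $O(\epsilon)$ (Corollary 6.2). This is a counterpart, for games with private information, of the continuity theorem of Solan (2003).

### 1.3 Applications

The model includes every finite zero-sum stochastic game whose players see the state and each other's actions a fixed number of stages late. Examples are pursuit with delayed position reports and the defense of a network whose logs arrive late. Private observations allow one side to be better informed, as when an attacker sees the current state and the defender does not. Our bounds matter most when decisions are frequent and the horizon is long.

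### 1.4 Overview of Article

Section 2 defines the model and Section 3 discusses earlier work. Section 4 gives an exact Q-value recursion. Section 5 proves the robustness theorem and constructs the finite game. Section 6 extracts policies, Section 7 gives the lower bound, and Section 8 concludes.

## 2. Zero-Sum Games with Delayed Sharing

### 2.1 Formal Model

**Definition 2.1.** A *game with delay* $k\ge1$ consists of

- a finite set of states $\mathcal S$ with a known initial state $s^0$;
- finite action sets $\mathcal A_i$ and observation sets $\mathcal O_i$ for the agents $i=1,2$;
- a kernel $P(s',o\mid s,a)$, where $a$ is a joint action and $o$ a joint observation;
- a reward $R(s,a)\in[0,1]$, which agent 1 maximizes and agent 2 minimizes.

The *event* of stage $t$ is $\omega^t=(a^t,o^{t+1},s^{t+1})$. When choosing $a_i^t$, agent $i$ knows its own history $(a_i^0,o_i^1,\dots,a_i^{t-1},o_i^t)$ and all events $\omega^u$ with $u<t-k$.

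If joint observations identify the state, this is the information structure of Oliehoek et al. (2008, Section 5.4). For $k=1$, an agent knows the previous state but not the opponent's previous action. Their function $\mathrm Q_{\mathrm{BG}}$ treats that action as known. Teammates can infer it from their pure policies, but adversaries cannot.

We use two payoffs, for a horizon $h\ge2$ and for a discount rate $0<\lambda\le1/2$:
$$
\frac1h\,\mathbb E\sum_{t<h}R(s^t,a^t),
\qquad
\mathbb E\sum_{t\ge0}\lambda(1-\lambda)^tR(s^t,a^t).
$$
In bounds for the discounted payoff, $h$ stands for $1/\lambda$.

### 2.2 Example: The Runner Game

The following game is a delayed variant of hide-or-run (de Alfaro, Henzinger & Kupferman, 2007). It has $k=1$ and no private observations. Each agent can *wait* or *act*. The states are $\mathrm{start}$ and, for $i=1,2$, the states $\mathrm{ready}_i$, $\mathrm{hidden}_i$, $\mathrm{out}_i$ and $\mathrm{won}_i$. Write $j$ for the opponent of $i$.

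- From $\mathrm{start}$ the game moves to $\mathrm{ready}_1$ or $\mathrm{ready}_2$ with equal probability.
- From $\mathrm{ready}_i$ it moves to $\mathrm{hidden}_i$.
- In $\mathrm{hidden}_i$ it stays if agent $i$ waits, and moves to $\mathrm{out}_i$ if only agent $i$ acts. If both act, it moves to $\mathrm{won}_j$ with probability $1/32$ and to $\mathrm{out}_i$ otherwise.
- From $\mathrm{out}_i$ it moves to $\mathrm{won}_i$ if agent $j$ acts, and to $\mathrm{ready}_j$ otherwise.
- The states $\mathrm{won}_i$ are absorbing.

The reward is $1$ in $\mathrm{won}_1,\mathrm{ready}_2,\mathrm{hidden}_2,\mathrm{out}_2$. It is $1/2$ in $\mathrm{start}$ and $0$ elsewhere. Thus the agents take turns as runner, and the runner loses reward while it hides. Its opponent wants to act at the moment of the run, but loses for good by acting one stage too late. By symmetry the value is $1/2$.

### 2.3 Policies and Controllers

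A *policy* maps an agent's information to a distribution over its actions. The finite-horizon game has a value by the minimax theorem and Kuhn's (1953) theorem. The discounted game has one by truncation. We write $V$ for the value. A policy is *$\epsilon$-optimal* if it guarantees $V$, up to $\epsilon$, against every policy of the opponent.

**Definition 2.2.** A *controller* has a finite set of memory states and an initial distribution over them. At each stage it reads the agent's new observation and the newly released event, if any. From this input and its memory state it draws an action and a new memory state, using a fixed stochastic map. Its memory and random draws are private, and it has no clock.

We repeatedly use the following minimax theorem (Sion, 1958). A continuous function on a product of two compact convex sets has a saddle point if it is concave in the first argument and convex in the second.

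## 3. Overview of Existing Methods

### 3.1 Teams

Delayed sharing goes back to Witsenhausen (1971). Varaiya and Walrand (1978) showed that a belief over the delayed state is not in general a sufficient summary. Nayyar, Mahajan and Teneketzis (2011) gave sufficient summaries that depend on past decision rules. The finite augmented MDP for a state observed with delay is due to Aicardi, Davoli and Minciardi (1987) and Ooi and Wornell (1996). These constructions rely on pure policies.

### 3.2 Adversaries

Scarf and Shapley (1957) derived recursions over mixed strategies for games with an information lag. General recursions over beliefs are given by Mertens, Sorin and Zamir (2015) and by Kartik and Nayyar (2019). Our Section 4 is an instance of this approach. Shmaya (2011) lets players announce mixed actions from finite grids in order to prove determinacy under delayed monitoring. His grids become finer with time so that their errors are summable.

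Levy (2012) studies stochastic games in which the opponent's actions are seen late. Liu and Zhang (2023) obtain quasi-polynomial algorithms under observability when common beliefs do not depend on the policies. That independence fails in our model. We know of no earlier bound for this model, on tables or on controllers, that is subpolynomial in $h$.

### 3.3 Relative Errors

Without delay, Shapley (1953) showed that discounted games have stationary optimal policies. Solan (2003) proved that changing their transition probabilities by a small relative amount $\eta$ changes the value by $O(|\mathcal S|\eta)$, for every discount rate. Frederiksen and Miltersen (2013) used such bounds to represent strategies with floating-point probabilities. We take the idea of a logarithmic grid from this work, which is the closest to ours.

Solan's bound cannot simply be applied to a discretized game with delay. A grid of relative precision $\eta$ in dimension $d$ has at least of the order of $\eta^{-d}$ points, so the resulting error bound is vacuous. Section 5 shows that only the number of points in a grid of *constant* precision has to be paid for.

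## 4. Optimal Q-value Functions

In this section we express the discounted game as a series of Bayesian games. Fix $\lambda$ and $0<\epsilon\le1/12$, and put
$$
\gamma=(1-\lambda)^k,\qquad
\delta=\frac{\epsilon\lambda}{\max_i|\mathcal A_i|},\qquad
L=\lceil\ln(1/\delta)\rceil .
$$
For now, both agents must give every action probability at least $\delta$. Section 6 removes this restriction.

### 4.1 Plans and Rules

Divide time into *blocks* of $k$ consecutive events, and let $E$ be the set of possible blocks. For $e\in E$, let $x(e)$ and $y(e)$ be the action-observation sequences of agents 1 and 2. Let $s(e)$ be the last state of $e$, and let $e_{<j}$ be its first $j$ events.

For a block that starts in state $s$, let $P_s(e)$ be the product of its $k$ kernel probabilities. Let $r_s(e)\in[0,1]$ be the average of its rewards, with weights proportional to $(1-\lambda)^j$. The discounted payoff is the expectation of $\sum_n(1-\gamma)\gamma^nr_{s_n}(e_n)$, where $e_n$ is block $n$ and $s_n$ is its initial state.

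**Definition 4.1.** A *plan* of agent $i$ assigns an action distribution, with all entries at least $\delta$, to every *node*. A node of depth $j<k$ is an element of $(\mathcal A_i\times\mathcal O_i)^j$.

We represent a plan of agent 1 in sequence form (Koller, Megiddo & von Stengel, 1994): $\mu(x)$ is the product of its action probabilities along $x$. Plans $\nu$ of agent 2 are represented in the same way. Let $M$ and $N$ be the resulting sets of vectors. A triple $z=(s,\mu,\nu)$ determines the probability distribution
$$
p_z(e)=P_s(e)\,\mu(x(e))\,\nu(y(e)). \tag{4.1}
$$

At position $j$ of block $n+1$, agent 1 knows the blocks $e_0,\dots,e_{n-1}$. Of block $n$ it knows its own part $x(e_n)$ and the first $j$ events. This motivates the next definition.

**Definition 4.2.** A *rule* of agent 1 is a map $\alpha:E\to M$ such that the action distributions of $\alpha(e)$ at depth $j$ depend on $e$ only through $x(e)$ and $e_{<j}$. Rules $\beta:E\to N$ of agent 2 are defined with $y$ in place of $x$.

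A policy thus consists of an initial plan and, for each $n$, a rule chosen as a function of $e_0,\dots,e_{n-1}$. Applying this rule to $e_n$ gives the plan for block $n+1$.

**Lemma 4.1.** The sets of plans and of rules are compact and convex. Moreover, if $\alpha^i$ are rules and $(\theta_i(x))_i$ is a probability vector for each $x$, then $e\mapsto\sum_i\theta_i(x(e))\alpha^i(e)$ is a rule. The same holds for agent 2.

*Proof.* Compactness is clear. A convex combination of plans is the plan that averages their action distributions at each node. The weight of a component is proportional to its original weight times its product of action probabilities on the path to that node. This product involves only smaller depths, so the condition of Definition 4.2 is preserved. ∎

In particular, a rule can be optimized separately for each *type* $x$, and likewise for each type $y$.

### 4.2 A Series of Bayesian Games

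For a function $f$ on $\mathcal S\times M\times N$, define
$$
Q_f(z,\alpha,\beta)=\sum_ep_z(e)\Big[(1-\gamma)r_s(e)+\gamma f\big(s(e),\alpha(e),\beta(e)\big)\Big]. \tag{4.2}
$$
This is the payoff of a zero-sum Bayesian game with types $x$ and $y$.

**Proposition 4.1.** There is a unique continuous function $W$ with values in $[0,1]$, concave in $\mu$ and convex in $\nu$, such that
$$
W(z)=\max_\alpha\min_\beta Q_W(z,\alpha,\beta)=\min_\beta\max_\alpha Q_W(z,\alpha,\beta). \tag{4.3}
$$

*Proof.* If $f$ is continuous and concave-convex, then $Q_f(z,\cdot,\cdot)$ has a saddle point. By Lemma 4.1, $\max_\alpha Q_f$ is linear in $\mu$ when $\nu$ and $\beta$ are fixed. Its minimum over $\beta$ is therefore concave in $\mu$. Convexity in $\nu$ follows symmetrically. The backup preserves continuity and the range $[0,1]$, and it is a $\gamma$-contraction in the supremum norm. ∎

We write $Q^*=Q_W$ and
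$$
w^*=\max_\mu\min_\nu W(s^0,\mu,\nu)=\min_\nu\max_\mu W(s^0,\mu,\nu).
$$

## 5. Approximate Q-value Functions

We use two grids. A coarse grid identifies a short list of special values, called levels. We then modify $W$ near these levels so that it tolerates rounding to a fine grid.

### 5.1 Cells and Levels

For a *mesh* $0<\eta\le1$, a *box* is a nonempty set of action distributions $q$ given by
$$
\delta(1+\eta)^{n_a}\le q(a)\le\delta(1+\eta)^{n_a+1}\quad\text{for all }a,
$$
with integers $n_a\ge0$. A *cell* assigns a box to each node. We identify it with the set of plans that use these boxes. The cells cover $M$ and $N$. Two plans in one cell differ in each coordinate by a factor of at most $(1+\eta)^k$.

Let
$$
d=\sum_{i=1}^2|\mathcal A_i|\sum_{j<k}(|\mathcal A_i||\mathcal O_i|)^j .
$$
There are at most $(1+2L/\eta)^d$ pairs $(C,D)$ consisting of a cell for each agent.

*Coarse* cells have mesh $1/(16k)$. Plans $\mu,\mu'$ in one coarse cell satisfy $|\mu'(x)-\mu(x)|\le\mu(x)/8$. The *level* of a coarse triple $(s,C,D)$ is
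$$
\max_{\mu\in C}\min_{\nu\in D}W(s,\mu,\nu).
$$
The number of coarse triples is at most $n_0=|\mathcal S|(1+32kL)^d$. Put
$$
\kappa=\epsilon/n_0 .
$$
*Fine* cells have mesh $\kappa/(8k)$. The number of fine triples is at most
$$
n_1=|\mathcal S|(1+16kL/\kappa)^d . \tag{5.1}
$$

### 5.2 Robustness to Relative Errors

Given $z,\alpha,\beta$, define a random *outcome* $Z$ as follows. Draw $e$ from $p_z$. With probability $1-\gamma$ set $Z=r_s(e)$, and otherwise set $Z=W(s(e),\alpha(e),\beta(e))$. Then $\mathbb EZ=Q^*(z,\alpha,\beta)$.

The following lemma says that agent 1 can always either gain in expectation or make the outcome fluctuate by more than the distance to a level.

**Lemma 5.1.** Let $z$ lie in a coarse triple with level $\bar c$. Put $c=W(z)$ and $\Delta=|c-\bar c|$. For every rule $\beta$ there is a rule $\alpha$ whose outcome satisfies $\mathbb EZ\ge c$ and at least one of
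$$
\mathbb EZ-c\ge\Delta/3,\qquad \mathbb E|Z-c|\ge4\Delta .
$$

*Proof.* Write $z=(s,\mu,\nu)$, and let $(s,C,D)$ be the coarse triple. Put
$$
U_{\alpha\beta}(e)=(1-\gamma)r_s(e)+\gamma W(s(e),\alpha(e),\beta(e))-c,
$$
and define the gains of the individual types by
$$
u_x(\alpha,\beta)=\sum_{e:\,x(e)=x}P_s(e)\,\nu(y(e))\,U_{\alpha\beta}(e),
$$
$$
w_y(\alpha,\beta)=\sum_{e:\,y(e)=y}P_s(e)\,\mu(x(e))\,U_{\alpha\beta}(e).
$$
Let $\alpha^*$ be optimal at $z$ in (4.3). By Lemma 4.1, there is a rule $\alpha^+$ that maximizes every $u_x(\cdot,\beta)$, and a rule $\beta^-$ that minimizes every $w_y(\alpha^*,\cdot)$. Set
$$
g^*=Q^*(z,\alpha^*,\beta)-c,\qquad g=Q^*(z,\alpha^+,\beta)-c .
$$
Then $0\le g^*\le g$ and $Q^*(z,\alpha^*,\beta^-)=c$.

Let $\sigma=\mathbb E|Z-c|$ under $(\alpha^*,\beta)$. By the triangle inequality, both $\sum_x\mu(x)|u_x(\alpha^*,\beta)|$ and $\sum_y\nu(y)|w_y(\alpha^*,\beta)|$ are at most $\sigma$. Passing to $\alpha^+$ increases every $u_x$, by $g-g^*$ in weighted total. Passing to $\beta^-$ decreases every $w_y$, by $g^*$ in weighted total. Hence
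$$
\sum_x\mu(x)|u_x(\alpha^+,\beta)|\le\sigma+g,\qquad
\sum_y\nu(y)|w_y(\alpha^*,\beta^-)|\le\sigma+g .
$$

Because $\alpha^+$ is optimal for each type, it remains a best response to $\beta$ when $\mu$ is replaced by any $\mu'\in C$. Therefore
$$
W(s,\mu',\nu)-c\le\sum_x\mu'(x)\,u_x(\alpha^+,\beta)\le g+\tfrac18(\sigma+g).
$$
Similarly, for $\nu'\in D$,
$$
W(s,\mu,\nu')-c\ge\sum_y\nu'(y)\,w_y(\alpha^*,\beta^-)\ge-\tfrac18(\sigma+g).
$$
The level $\bar c$ lies between $\min_{\nu'\in D}W(s,\mu,\nu')$ and $\max_{\mu'\in C}W(s,\mu',\nu)$. Thus $\Delta\le(9g+\sigma)/8$. If $g\ge\Delta/3$, take $\alpha=\alpha^+$. Otherwise $\sigma\ge5\Delta$, and we take $\alpha=\alpha^*$. ∎

We now reward fluctuations across levels. Sum over all coarse triples, with levels $c_i$, and define
$$
\psi(u)=u+\kappa\sum_i|u-c_i|,\qquad \widetilde W=\psi\circ W-\epsilon .
$$
The function $\psi$ is convex, its slopes lie in $[1-\epsilon,1+\epsilon]$, and $u\le\psi(u)\le u+\epsilon$ on $[0,1]$. Consequently $\widetilde W$ is convex in $\nu$, and
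$$
W-\epsilon\le\widetilde W\le W . \tag{5.2}
$$

**Theorem 5.1 (Robustness).** For every $z=(s,\mu,\nu)$ and every rule $\beta$ there is a rule $\alpha$ with the following property. Every probability distribution $p'$ on $E$ with $|p'(e)-p_z(e)|\le\frac\kappa3p_z(e)$ for all $e$ satisfies
$$
\sum_ep'(e)\Big[(1-\gamma)r_s(e)+\gamma\widetilde W\big(s(e),\alpha(e),\beta(e)\big)\Big]\ge\widetilde W(z). \tag{5.3}
$$

*Proof.* Take $c,\bar c,\Delta$ and $\alpha$ from Lemma 5.1. For this $\alpha$, write $g=\mathbb EZ-c\ge0$ and $\sigma=\mathbb E|Z-c|$.

Separate one term of $\psi$ by writing $\psi(u)=\psi_0(u)+\kappa|u-\bar c|$. The function $\psi_0$ is convex with slopes at least $1/2$, so Jensen's inequality gives $\mathbb E\psi_0(Z)-\psi_0(c)\ge g/2$. Also $\mathbb E|Z-\bar c|-|c-\bar c|\ge\sigma-2\Delta$. Hence
$$
\mathbb E\psi(Z)-\psi(c)\ge g/2+\kappa(\sigma-2\Delta).
$$
If $g\ge\Delta/3$, then $2\kappa\Delta\le g/2$, because $\kappa\le1/12$. If $\sigma\ge4\Delta$, then $\sigma-2\Delta\ge\sigma/2$. In both cases
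$$
\mathbb E[\psi(Z)-\psi(c)]\ge\frac{\kappa\sigma}2\ge\frac\kappa3\,\mathbb E|\psi(Z)-\psi(c)|,
$$
where the last step uses that $\psi$ is $3/2$-Lipschitz.

Replacing $p_z$ by $p'$ changes the left side by at most the right side. So the expectation of $\psi(Z)$ under $p'$ is at least $\psi(c)$. Subtracting $\epsilon$ and using $r\ge\psi(r)-\epsilon$ gives (5.3). ∎

Inequality (5.3) has no error term. The loss $\epsilon$ is paid once, in (5.2), however many stages are played.

### 5.3 The Finite Game

From now on all cells are fine. Choose a vertex of each box as its representative, and let $\mu_C$ be the plan formed by the representatives of a cell $C$. A *corner* of a cell is a plan that uses a vertex of the box at each node. Sequence form is multi-affine in the action distributions, so each plan in a cell is a convex combination of its corners.

A *cell rule* maps blocks to cells, with the boxes at depth $j$ subject to the condition of Definition 4.2. Every rule is contained in a cell rule, and every cell rule contains a rule.

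**Definition 5.1.** The finite game $\widehat\Gamma$ has states $\hat z=(s,C,D)$. Agent 1 chooses a cell rule $\hat\alpha$. Simultaneously, agent 2 chooses a corner $\nu$ of $D$ and a cell rule $\hat\beta$. Its Q-value function and value function are defined by
$$
\widehat Q(\hat z,\hat\alpha,\nu,\hat\beta)=\sum_ep_{(s,\mu_C,\nu)}(e)\Big[(1-\gamma)r_s(e)+\gamma\widehat W\big(s(e),\hat\alpha(e),\hat\beta(e)\big)\Big], \tag{5.4}
$$
where $\widehat W(\hat z)$ is the value, in mixed actions, of the matrix game $\widehat Q(\hat z,\cdot)$.

This is an ordinary discounted stochastic game. Its backup is a monotone contraction, so $\widehat W$ is well defined and lies in $[0,1]$. Put
$$
\widehat V=\max_C\min_D\widehat W(s^0,C,D).
$$

**Proposition 5.1.** If $\mu\in C$ and $\nu\in D$, then $\widehat W(s,C,D)\ge W(s,\mu,\nu)-\epsilon$. In particular, $\widehat V\ge w^*-\epsilon$.

*Proof.* Let $f(s,C,D)$ be the maximum of $\widetilde W(s,\cdot,\cdot)$ over $C\times D$. We show that the backup of $f$ is at least $f$. Iteration then gives $\widehat W\ge f$, and (5.2) gives the claim.

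Fix $(s,C,D)$ and a maximizing point $z=(s,\mu,\nu)$. Let agent 2 choose $(\nu^i,\hat\beta^i)$ with probability $\theta_i$. By the minimax theorem it suffices to find a good reply. Pick a rule $\beta^i$ in each $\hat\beta^i$, and set
$$
\bar\nu=\sum_i\theta_i\nu^i,\qquad
\bar\beta(e)=\sum_i\frac{\theta_i\,\nu^i(y(e))}{\bar\nu(y(e))}\,\beta^i(e).
$$
By Lemma 4.1, $\bar\beta$ is a rule. Apply Theorem 5.1 to $z$ and $\bar\beta$ to obtain $\alpha$. Agent 1 replies with a cell rule $\hat\alpha$ containing $\alpha$.

By the definition of $f$ and the convexity of $\widetilde W$ in its last argument, for each $e$,
$$
\sum_i\theta_i\nu^i(y(e))\,f\big(s(e),\hat\alpha(e),\hat\beta^i(e)\big)
\ge\bar\nu(y(e))\,\widetilde W\big(s(e),\alpha(e),\bar\beta(e)\big).
$$
The reply therefore earns at least the left side of (5.3), with $\beta=\bar\beta$ and $p'=p_{(s,\mu_C,\bar\nu)}$. The cells are fine, so $p'$ and $p_z$ differ by a factor of at most $\exp(\kappa/4)\le1+\kappa/3$. Theorem 5.1 shows that the reply earns at least $\widetilde W(z)=f(s,C,D)$. ∎

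## 6. Extracting Policies

Agent 1 cannot directly execute a policy for $\widehat\Gamma$, because it never learns the cell of its opponent's plan. We let it generate the component $D$ itself. To do so we attach to each state a guarantee for every type of the opponent. Such vectors of guarantees are familiar from dual games (De Meyer, 1996) and safe subgame solving (Burch, Johanson & Bowling, 2014).

### 6.1 The Controller

**Proposition 6.1.** Agent 1 has a controller with $O(kn_1^2|E|^3)$ states that guarantees a discounted payoff of $\widehat V-\epsilon$ against every policy of agent 2, including policies that use probabilities below $\delta$.

*Proof.* Let $\xi_{\hat z}$ be an optimal mixed action of agent 1 in $\widehat\Gamma$. Payoffs depend on it only through the probabilities of the events $\hat\alpha(e)=C'$. By Carathéodory's theorem we may assume that its support has at most $|E|n_1+1$ elements.

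*Linear guarantees.* For a function $H(s,C,\nu)$ that is continuous and convex in $\nu\in N$, and for $\hat z=(s,C,D)$, define
$$
\ell_{\hat z}(\nu)=\min_\beta\sum_ep_{(s,\mu_C,\nu)}(e)\;\mathbb E_{\hat\alpha\sim\xi_{\hat z}}\Big[(1-\gamma)r_s(e)+\gamma H\big(s(e),\hat\alpha(e),\beta(e)\big)\Big]. \tag{6.1}
$$
The minimization separates over the types $y$, so $\ell_{\hat z}$ is linear in $\nu$. The map that sends $H$ to $\max_D\ell_{(s,C,D)}$ is therefore a $\gamma$-contraction on continuous convex functions.

This map preserves the condition
$$
H(s,C,\nu)\ge\widehat W(s,C,D)\quad\text{whenever }\nu\in D. \tag{6.2}
$$
Indeed, every $\beta$ lies in a cell rule, and $\nu\in D$ is a mixture of corners. So (6.2) and the optimality of $\xi_{\hat z}$ give $\ell_{\hat z}(\nu)\ge\widehat W(\hat z)$. The constant function $1$ satisfies (6.2), and hence so does the fixed point. We use this fixed point from now on, so that $H=\max_D\ell$.

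*Updating $D$.* In (6.1), write each occurrence of $H$ as a maximum over distributions $\zeta(\cdot\mid e,C')$ on cells $D'$, where $C'=\hat\alpha(e)$. For each $y$, the coefficient of $\nu(y)$ is then a min-max of a function that is affine in $\beta$ and in $\zeta$. It involves $\zeta$ only at blocks with $y(e)=y$. Applying the minimax theorem for each $y$ gives a single $\zeta_{\hat z}$ such that, for all $\nu$ and $\beta$,
$$
\ell_{\hat z}(\nu)\le\sum_ep_{(s,\mu_C,\nu)}(e)\;\mathbb E\Big[(1-\gamma)r_s(e)+\gamma\,\ell_{\hat z'}(\beta(e))\Big]. \tag{6.3}
$$
Here $\hat\alpha\sim\xi_{\hat z}$, $C'=\hat\alpha(e)$, $D'\sim\zeta_{\hat z}(\cdot\mid e,C')$ and $\hat z'=(s(e),C',D')$.

Choose $C_0$ to attain the maximum in $\widehat V$. By (6.2), $H(s^0,C_0,\nu)\ge\widehat V$ for all $\nu$. The minimax theorem gives a distribution of $D_0$ such that $\hat z_0=(s^0,C_0,D_0)$ satisfies $\mathbb E\,\ell_{\hat z_0}(\nu)\ge\widehat V$ for all $\nu$.

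*Execution.* In block $0$ the controller follows $\mu_{C_0}$. At the start of block $n+1$ it does two things.

1. If $n\ge1$, block $e_{n-1}$ has just been fully released. The controller draws $\hat z_n$ from $\hat z_{n-1}$, $\hat\alpha_{n-1}$ and $e_{n-1}$, as in (6.3).
2. It draws $\hat\alpha_n\sim\xi_{\hat z_n}$.

During block $n+1$ it follows the representative plan of $\hat\alpha_n(e_n)$. By Definition 4.2, each action distribution is known when it is needed. The controller stores $\hat z_n$, the index of $\hat\alpha_n$ in the support, its position in the block, and the known parts of two blocks. This gives the stated size.

*The guarantee.* Suppose first that agent 2 uses probabilities at least $\delta$. Its policy specifies $\nu_0$ and rules $\beta_n$ depending on $e_0,\dots,e_{n-1}$, with $\nu_{n+1}=\beta_n(e_n)$. The joint law of the blocks and the controller's draws is the product of the initial distribution and the factors (4.1), $\xi$ and $\zeta$. We may therefore sample it in the order $\hat z_0,\hat\alpha_0,e_0,\hat z_1,\hat\alpha_1,e_1,\dots$, in which each factor is conditioned only on earlier variables. Inequality (6.3) gives
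$$
\mathbb E\,\ell_{\hat z_n}(\nu_n)\le(1-\gamma)\,\mathbb E\,r_{s_n}(e_n)+\gamma\,\mathbb E\,\ell_{\hat z_{n+1}}(\nu_{n+1}).
$$
Multiplying by $\gamma^n$ and summing shows that the payoff is at least $\widehat V$.

Now take an arbitrary policy of agent 2. Modify it to play uniformly with probability $\delta|\mathcal A_2|$ at each stage. The two plays can be coupled until the first such replacement, so their payoffs differ by at most
$$
\sum_t\lambda(1-\lambda)^t(t+1)\,\delta|\mathcal A_2|=\delta|\mathcal A_2|/\lambda\le\epsilon .
$$
This completes the proof. ∎

### 6.2 The Main Theorem

**Theorem 6.1.** There is a constant $K$, depending only on $k$ and on the sizes of the action and observation sets, with the following property. In every game with delay $k$, for either payoff and every $0<\epsilon\le1/2$, both agents have $\epsilon$-optimal controllers with at most
$$
\Big(\frac{|\mathcal S|\log_2h}{\epsilon}\Big)^{K}
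$$
states.

*Proof.* It suffices to achieve an error $O(\epsilon)$ for $\epsilon\le1/12$.

*Discounted payoff.* By Propositions 5.1 and 6.1, agent 1 has a controller that guarantees $w^*-2\epsilon$. Exchanging the agents and replacing $R$ by $1-R$ replaces $w^*$ by $1-w^*$. So agent 2 has a controller that holds the payoff to $w^*+2\epsilon$. Both controllers are $4\epsilon$-optimal. Since $w^*-\epsilon\le\widehat V\le V+\epsilon$, we also have
$$
|V-w^*|\le2\epsilon,\qquad|V-\widehat V|\le3\epsilon . \tag{6.4}
$$
By (5.1), $n_1=O(|\mathcal S|^{d+1}L^{d(d+1)}\epsilon^{-d})$. Also $|E|=O(|\mathcal S|^k)$ and $L=O(\log(h/\epsilon))$. This proves the size bound.

*Finite horizon.* Let $J=\min\{h,\lceil\epsilon^{-2}\rceil\}$. Add to the state a counter that starts at $0$ and increases independently with probability $J/h$ at each stage, until it reaches $J$. From then on all rewards are zero. The stage $\tau$ at which it reaches $J$ has mean $h$. Its variance is at most $h^2/J$, and is zero if $J=h$. Hence $\mathbb E|\tau-h|\le\epsilon h$.

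Give this auxiliary game the discount rate $\lambda=\epsilon/h$, and call its value $V'$. For any sequence of rewards $R_t\in[0,1]$,
$$
\Big|\frac1\epsilon\sum_{t<\tau}\lambda(1-\lambda)^tR_t-\frac1h\sum_{t<h}R_t\Big|\le\frac{|\tau-h|}h+\epsilon .
$$
Take $\epsilon^2$-optimal controllers for the auxiliary game. Each agent can run its controller in the original game by simulating the counter privately and storing its last $k+1$ values. The opponent's policy is then a policy of the auxiliary game that ignores the counter. Each controller therefore guarantees $V'/\epsilon$ up to $3\epsilon$ in the $h$-stage game. Thus $|V-V'/\epsilon|\le3\epsilon$, and both controllers are $6\epsilon$-optimal. Their sizes have the required form. ∎

### 6.3 Complexity and Sensitivity

**Corollary 6.1.** Fix $k$ and the sizes of the action and observation sets. Let the input be a game with rational data, a horizon or discount rate in binary, a threshold $\theta$, and $1/\epsilon$ in unary.

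(a) The problem of distinguishing $V\ge\theta+\epsilon$ from $V\le\theta-\epsilon$ is, as a promise problem, in both NP and coNP.

(b) Suppose also that the number of possible successor states of each pair $(s,a)$ is bounded by a constant. Then approximating $V$ within $\epsilon$ reduces in polynomial time to approximating the values of an explicitly given discounted stochastic game without delay.

*Proof.* See Appendix A.1. ∎

A polynomial-time approximation algorithm for games without delay has recently been announced (arXiv:2612.28612, 2026). Part (b) transfers any such algorithm to games with delay. None of our proofs uses that result.

**Corollary 6.2.** Let two discounted games differ only in their kernels, and suppose that $\exp(-\eta)P\le P'\le\exp(\eta)P$ entrywise, where $\epsilon\le1/12$ and
$$
\eta=\frac{\epsilon}{4k|\mathcal S|(1+32kL)^d}.
$$
Then their values differ by at most $5\epsilon$.

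*Proof.* The block distributions differ by a factor of at most $\exp(\kappa/4)$. By Theorem 5.1, the min-max backup of the second game maps $\widetilde W$ to a function that is at least $\widetilde W$. This backup is a monotone contraction with fixed point $W'$. Hence $W'\ge\widetilde W\ge W-\epsilon$. The symmetric inequality and (6.4) complete the proof. ∎

## 7. A Matching Lower Bound

For a discounted team problem, the augmented MDP gives optimal controllers whose size is independent of $h$. The same holds for adversaries when $k=1$ and the previous joint action is released as well. In that case $(s^{t-1},a^{t-1})$ is the state of a finite stochastic game. Without this extra information, the growth in Theorem 6.1 is unavoidable.

**Theorem 7.1.** There is a constant $c>0$ such that the following holds in the runner game for all sufficiently large $h$. Against any controller of agent 1 with at most $c\log h$ states, agent 2 can hold the payoff below $1/4$. This is true for the horizon $h$ and for the discount rate $1/h$.

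*Proof.* See Appendix A.2. ∎

A runner is safe if its probability of running grows by at most a constant factor per stage, starting from about $1/h$. This takes about $\log h$ stages. A controller with far fewer than $\log h$ states must either make a jump that its opponent can exploit, or hide for much longer.

Since the value of the runner game is $1/2$, near-optimal play needs $\log_2\log_2h-O(1)$ bits of memory. By Theorem 6.1, $O(\log\log h)$ bits suffice in every fixed game at every fixed accuracy.

## 8. Conclusions

We have extended planning by Q-value functions and Bayesian games to zero-sum problems in which the state is released after a delay. The dependence on the past policy prevents a memory bound that is independent of the horizon. It can nevertheless be compressed to $O(\log\log h)$ bits, and this order is optimal. The proof uses the fact that an agent's best response for each type does not depend on how likely that type was.

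Several questions remain. Our exponent is exponential in $k$, so the construction is not a practical algorithm for long delays, and we have not determined the best exponent. We do not know whether bounded branching can be dropped from Corollary 6.1(b). General-sum games, and games whose state is never released, lie outside our results.

## Appendix A. Proofs

### A.1 Proof of Corollary 6.1

The proof of Theorem 6.1 reduces the finite horizon to the discounted payoff, and at most doubles the number of successors. By (6.4), after rescaling $\epsilon$, it suffices to approximate $\widehat V$. The game $\widehat\Gamma$ has polynomially many states. The boxes have fixed dimension, and their defining numbers $\delta(1+\eta)^n$ have polynomially many bits. Their vertices can therefore be listed in polynomial time.

(a) A certificate for a lower bound consists of rational numbers $v(\hat z)$ and mixed actions $\xi_{\hat z}$ of polynomial support. It is valid if, with continuation values $v$, each $\xi_{\hat z}$ earns at least $v(\hat z)$ against every $(\nu,\hat\beta)$. Validity implies $v\le\widehat W$. By Proposition 6.1 it then implies
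$$
V\ge\max_C\min_Dv(s^0,C,D)-\epsilon .
$$
The numbers $\widehat W-\epsilon$ and the mixed actions of Proposition 6.1 satisfy the required inequalities with slack $(1-\gamma)\epsilon\ge\lambda\epsilon$. They remain valid after rounding to polynomially many bits. So some certificate proves a bound within $O(\epsilon)$ of $V$.

To check validity, enumerate $\hat z$ and the corners $\nu$. For each type $y$, minimize over $\hat\beta$ by backward induction on the depth $j$. A position in this induction consists of $e_{<j}$ and the boxes chosen at smaller depths. A choice consists of the boxes at depth $j$. There are polynomially many positions and choices. Exchanging the agents gives certificates for upper bounds.

(b) For each $s$, only a constant number of blocks have $P_s(e)>0$. A cell rule matters in (5.4) only on these blocks. Each agent thus has polynomially many distinct actions, and $\widehat\Gamma$ can be written down in polynomial time. ∎

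### A.2 Proof of Theorem 7.1

Put $\lambda=1/h$, $\gamma=1-\lambda$ and $n=\lceil\log_2h\rceil$. Fix a controller of agent 1 with $m$ states.

A *turn* of agent $i$ starts in $\mathrm{ready}_i$ and ends on entering the next ready or won state. Number its stages from $0$, and let $\tau$ be its length. Actions at stage $0$ have no effect on the state, and at stage $1$ agent 2 knows that the turn has started. The reward $R$ is constant during a turn. Define the *excess* of the turn as
$$
X=(1-\gamma^\tau)\big(R-\tfrac1{12}\big)+\gamma^\tau\big(u-\tfrac1{12}\big), \tag{A.1}
$$
where $u$ is $1$, $0$ or $1/12$ according as it ends in $\mathrm{won}_1$, $\mathrm{won}_2$ or a ready state. The second term is zero if $\tau=\infty$.

Apart from at most $\lambda$ for the start state, the payoff minus $1/12$ is the expected sum of the excesses, each discounted to the start of its turn. All probabilities and expectations below are conditional on agent 2's information at stage $1$ of the turn.

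**Turns of agent 2.** If it has not yet run, agent 2 acts at stage $t\ge1$ with probability $x_t=\min\{1,2^{t-1}\lambda\}$. Then $\tau\le n+3$, so the first term of (A.1) is at most $\lambda(n+3)$.

Let $t\ge2$, and suppose that the state at stage $t-1$ is $\mathrm{hidden}_2$. Agent 1's actions at stages $t-1$ and $t$ do not depend on agent 2's draws at those stages. If agent 1 acts at stage $t$, the game enters $\mathrm{won}_1$ at stage $t+1$ with probability at most $x_t/32\le x_{t-1}/16$. It enters $\mathrm{won}_2$ at that stage with probability at least $31x_{t-1}/32$. Since
$$
\frac{11}{12}\cdot\frac1{16}<\frac1{12}\cdot\frac{31}{32},
$$
the contribution to the second term of (A.1) is nonpositive. Stage $1$ contributes at most $\lambda$. Hence $\mathbb EX\le\lambda(n+4)$.

**Turns of agent 1.** Here the first term of (A.1) is nonpositive. Let $p_t$ be the probability that the controller first acts at stage $t\ge1$ if agent 2 keeps waiting. Agent 2 can compute these numbers. Put $p_0=0$ and $T=48(n+4)$. We show that agent 2 can ensure $\mathbb EX\le-\lambda(n+4)$.

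*Case 1: some $t\le T$ satisfies $p_t\ge384\,p_{t-1}+\sqrt\lambda$.* Agent 2 acts at stage $t$ only. Then
$$
\mathbb EX\le\gamma^{t+1}\Big(p_{t-1}-\frac{p_t}{384}\Big)\le-\frac{\gamma^{T+1}\sqrt\lambda}{384},
$$
which is below $-\lambda(n+4)$ for large $h$.

*Case 2: there is no such $t$.* Then $p_t\le385^t\sqrt\lambda$ for $t\le T$. Agent 2 waits throughout the turn.

From stage $3$ until it runs, the controller receives a constant input. So $p_{j+3}=\pi G^j\rho$ for some vectors $\pi,\rho$ and a substochastic $m\times m$ matrix $G$. By Cramer's rule,
$$
\sum_{j\ge0}p_{j+3}\,w^j=\frac{F(w)}{\det(I-wG)},\qquad\deg F<m .
$$
The eigenvalues of $G$ lie in the unit disc. The absolute values of the coefficients of the determinant therefore sum to at most $2^m$. The coefficients of its reciprocal are bounded in absolute value by those of $(1-w)^{-m}$, of which the first $T+1$ sum to $\binom{T+m}m$.

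Suppose that $m\le\theta T$, for a constant $\theta\le1/2$. The polynomial $F$ is the truncation of the product of the determinant and the series. The absolute values of its coefficients thus sum to at most $2^m385^{m+3}\sqrt\lambda$. It follows that
$$
\sum_{t\le T}p_t\le385^3\sqrt\lambda\,\Big(1+770^m\binom{T+m}m\Big)
\le385^3\sqrt\lambda\,\Big(1+(1540\,\mathrm e/\theta)^{\theta T}\Big).
$$
Now $T=O(\log h)$, and $\theta\ln(1540\,\mathrm e/\theta)\to0$ as $\theta\to0$. For a sufficiently small absolute constant $\theta$, the right side is $O(\lambda^{1/4})$. The turn then lasts more than $T$ stages with probability at least $1/2$, and it never ends in a won state. For large $h$,
$$
\mathbb EX\le-\frac{1-\gamma^T}{24}\le-\frac{\lambda T}{48}=-\lambda(n+4).
$$

**Summing over turns.** Every turn of agent 2, except possibly the first, follows a turn of agent 1 that has a larger discount weight. The discounted payoff is therefore at most $1/12+\lambda(n+5)=1/12+o(1)$.

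Finally, rewards are nonnegative, and $1/h\le\mathrm e\,\lambda\gamma^t$ for $t<h$. The same policy thus holds the $h$-stage payoff to $\mathrm e/12+o(1)<1/4$. ∎

## References

Aicardi, M., Davoli, F., & Minciardi, R. (1987). Decentralized optimal control of Markov chains with a common past information set. *IEEE Transactions on Automatic Control*, 32.

*Approximating the values of concurrent stochastic games in polynomial time* (2026). arXiv:2612.28612.

Burch, N., Johanson, M., & Bowling, M. (2014). Solving imperfect information games using decomposition. In *Proc. AAAI*.

de Alfaro, L., Henzinger, T. A., & Kupferman, O. (2007). Concurrent reachability games. *Theoretical Computer Science*, 386.

De Meyer, B. (1996). Repeated games, duality and the central limit theorem. *Mathematics of Operations Research*, 21.

Frederiksen, S. K. S., & Miltersen, P. B. (2013). Approximating the value of a concurrent reachability game in the polynomial time hierarchy. In *Proc. ISAAC*.

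Kartik, D., & Nayyar, A. (2019). Zero-sum stochastic games with asymmetric information. arXiv:1909.01445.

Koller, D., Megiddo, N., & von Stengel, B. (1994). Fast algorithms for finding randomized strategies in game trees. In *Proc. STOC*.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*.

Levy, Y. (2012). Stochastic games with information lag. *Games and Economic Behavior*, 74.

Liu, X., & Zhang, K. (2023). Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

Mertens, J.-F., Sorin, S., & Zamir, S. (2015). *Repeated Games*. Cambridge University Press.

Nayyar, A., Mahajan, A., & Teneketzis, D. (2011). Optimal control strategies in delayed sharing information structures. *IEEE Transactions on Automatic Control*, 56.

Oliehoek, F. A., Spaan, M. T. J., & Vlassis, N. (2008). Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research*, 32, 289–353.

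Ooi, J. M., & Wornell, G. W. (1996). Decentralized control of a multiple access broadcast channel: Performance bounds. In *Proc. CDC*.

Scarf, H. E., & Shapley, L. S. (1957). Games with partial information. In *Contributions to the Theory of Games III*.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39.

Shmaya, E. (2011). The determinacy of infinite games with eventual perfect monitoring. *Proceedings of the American Mathematical Society*, 139.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Solan, E. (2003). Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16.

Varaiya, P., & Walrand, J. (1978). On delayed sharing patterns. *IEEE Transactions on Automatic Control*, 23.

Witsenhausen, H. S. (1971). Separation of estimation and control for discrete time systems. *Proceedings of the IEEE*, 59.
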